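# FEW LOWER LEVEL DATA ARE RELEVANT IN PERTURBED BILEVEL PROGRAMS WITH A LOW-DIMENSIONAL LEADER AND A BOUNDED CONVEX FOLLOWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macal and Hurter [15] observed that the global optimum of a bilevel program can depend on inactive lower level constraints, and Dempe and Lohse [8] showed the same for unused variables. We bound the number of constraints and variables that matter. Let the lower level problem be smooth and convex, with $D$ constraints and variables in total, and let it depend Lipschitz continuously on $n$ bounded leader variables. Suppose that a slightly tightened version has primal-dual solutions of bounded $\ell_1$-norm. Perturb its costs and right-hand sides by small independent noise, of size $1/\kappa$ relative to these bounds. Then, with probability at least $1-\delta$, all but $\delta^{-1}(C\kappa\ln D)^{13n+2}$ constraints and variables can be deleted without changing the follower's solution set for any decision of the leader. All global and local optima of the perturbed problem are thus preserved exactly. Examples show that the noise, convexity, boundedness and an exponent proportional to $n$ are needed. In the last part we treat a linear upper level and a linear or convex quadratic lower level with affine parameter. Here a generation method finds a global optimum of the perturbed problem and reads a similarly small number of rows and columns.

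## 1. Introduction

In a bilevel programming problem a leader selects a vector $x$, and a follower answers with an optimal solution of a problem depending on $x$. We write the follower's, or lower level, problem as

$$\min_y\{f(x,y)+(\xi^f)^\top y:\ g(x,y)\le \xi^g,\ y\ge0\},\tag{1.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $g$ has $p$ components. Put $D:=m+p$. The vector $\xi=(\xi^f,\xi^g)\in\mathbb R^D$ perturbs the costs and right-hand sides. It is fixed before the leader acts. If $\Psi(x)$ is the set of optimal solutions of (1.1), the leader solves

$$\min_{x,y}\{F(x,y):\ x\in X,\ y\in\Psi(x)\}.\tag{1.2}$$

The general theory can be found in [7].

Large single-level problems are solved by generating constraints and columns, since data not used at an optimum can be ignored. This principle fails for (1.2). An inactive lower level constraint can change the global optimum [15]. Dempe and Lohse [8] asked what this means for generation methods applied to the lower level. They found the same effect for variables and gave conditions under which local optimality survives. Global optimality is safe if one keeps a part of (1.1) that is correct for all $x\in X$ at once. How small can such a part be, and can it be found without reading the rest?

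Without perturbation, half of all constraints can be indispensable, even in a linear problem with $n=1$ and $m=2$ (Example 4.4). We show that a small random perturbation changes this. Assume that (1.1) is convex, that its optimality conditions have Lipschitz constant $L$, and that a slightly tightened problem has primal-dual solutions of $\ell_1$-norm at most $R/3$. Let $\xi$ consist of independent noise of sufficiently small scale $\sigma$, and put $\kappa=LR/\sigma$. If the data depend Lipschitz continuously on $x\in X\subseteq[0,1]^n$, with constant $LR$, then with probability at least $1-\delta$ a set of at most

$$\delta^{-1}(C\kappa\ln D)^{13n+2}\tag{1.3}$$

constraints and variables determines $\Psi$ on all of $X$. Here and below, $C$ denotes absolute constants. Adding any of the other constraints or variables changes nothing, whatever the function $F$ is. No uniqueness, nondegeneracy or strong convexity is assumed, and $x$ may enter all data nonlinearly. The bound is asymptotic in nature, and we have not optimized its constants.

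Earlier exact results are of a different kind. Linear bilevel problems are tractable if the lower level is small to begin with, see [5] and its references, but they are NP-hard already for $n=1$ [23]. Presolve rules are studied in [12], and critical regions are counted for structured polytopes in [17]. In [9], perturbations like ours yield regularity of the lower level problem for almost every $x$.

The closest quantitative results belong to the smoothed analysis of the simplex method [22, 3], which counts the bases along a one-parameter family of linear programs. Several parameters are treated for integral polytopes in [10]. Randomness in the right-hand side and objective only is used in [11, 2], and [2] documents such perturbations in solvers. The best of these bounds are polylogarithmic in the number of constraints but polynomial in the number of variables. Bounds logarithmic in both are known for *approximate* solutions of matrix games [1, 14], but approximate solutions do not determine $\Psi$. To our knowledge, (1.3) is the first bound for an exact reduction that is polylogarithmic in both dimensions.

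The paper is organized as follows. Section 2 states the assumptions and defines relevant data. Section 3 contains the main estimate: the approximate solutions of a perturbed monotone complementarity problem have, on average, only boundedly many complementarity patterns, and these are small. The reduction theorem and examples on its assumptions follow in Section 4. Section 5 gives a generation method for linear and convex quadratic lower level problems.

## 2. Relevant data

Let $m,p\ge1$. The variables carry the indices $1,\dots,m$ and the constraints the indices $m+1,\dots,D$. We write $[D]=\{1,\dots,D\}$, $\mathbf 1$ for the vector of ones, $\mathbf 1_J$ for the indicator vector of $J\subseteq[D]$, $e_k$ for the unit vectors, and

$$S_\rho:=\{z\in\mathbb R^D:\ z\ge0,\ \|z\|_1\le\rho\}.$$

For $z=(y,\lambda)\ge0$ put

$$\Phi_x(z):=\Big(\nabla_yf(x,y)+\sum_{i=1}^p\lambda_i\nabla_yg_i(x,y),\ -g(x,y)\Big).$$

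The Karush–Kuhn–Tucker conditions of (1.1) read

$$z\ge0,\qquad w:=\Phi_x(z)+\xi\ge0,\qquad z^\top w=0.\tag{2.1}$$

We assume that there are $L,R,\gamma>0$ such that the following holds for every $x\in X$.

**(A1)** The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex and differentiable, and $\|\Phi_x(z)-\Phi_x(z')\|_\infty\le L\|z-z'\|_1$ for $z,z'\in S_{2R}$.

**(A2)** For $\xi=-2\gamma\mathbf 1$, system (2.1) has a solution in $S_{R/3}$.

These constants need not grow with $D$. In a linear problem, $L$ bounds the absolute values of the matrix entries. For twice continuously differentiable data, one can take $L=(1+2R)L_0$, where $L_0$ bounds the second partial derivatives of $f$ and the first and second partial derivatives of the $g_i$.

For (A2), suppose that one constraint is a budget $\mathbf 1^\top y\le\beta$, that $f(x,\cdot)$ varies by at most $\Delta$ on the budget set, and that some $y\ge0$ satisfies $g(x,y)\le-3\gamma\mathbf 1$. Slater's bound on the multipliers then gives (A2) with $R=9\beta+3\Delta/\gamma$.

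Under (A1) the mapping $\Phi_x$ is *monotone*:

$$(z-z')^\top(\Phi_x(z)-\Phi_x(z'))\ge0\quad\text{for all }z,z'\ge0 .$$

This follows by adding the gradient inequalities of $f+\lambda^\top g$ at $y$ and of $f+\lambda'^\top g$ at $y'$.

We measure the leader's influence by

$$d(x,x'):=\max_{z\in S_R}\|\Phi_x(z)-\Phi_{x'}(z)\|_\infty .$$

Let $N(r)$ be the least number of points of $X$ such that every $x\in X$ is within $d$-distance $r$ of one of them. The main special case is Lipschitz dependence on $x$, which after enlarging $L$ takes the following form.

**(A3)** $X\subseteq[0,1]^n$ and $d(x,x')\le LR\,\|x-x'\|_\infty$ on $X$.

Subdividing the cube shows that $N(r)\le\lceil LR/r\rceil^n$ in this case.

**Lemma 2.1.** *Assume (A1) and (A2). Let $x\in X$ and $\|\xi-\theta\mathbf 1\|_\infty\le\gamma$ for some $\theta\ge0$. Then $\Psi(x)\ne\emptyset$, every $y\in\Psi(x)$ is part of a solution of (2.1), and the solutions of (2.1) form a convex subset of $S_R$.*

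*Proof.* Let $z^0=(y^0,\lambda^0)$ be the solution from (A2) and $w^0=\Phi_x(z^0)-2\gamma\mathbf 1$. The components of $\eta:=\xi+2\gamma\mathbf 1$ lie in $[\gamma+\theta,3\gamma+\theta]$, so

$$\Phi_x(z^0)+\xi=w^0+\eta\ge\gamma\mathbf 1 .$$

The last $p$ of these inequalities say that $y^0$ is a Slater point of (1.1). The first $m$ say that the convex function

$$\Lambda(y)=f(x,y)+(\xi^f)^\top y+(\lambda^0)^\top(g(x,y)-\xi^g)$$

has gradient at least $\gamma\mathbf 1$ at $y^0$. Hence $\Lambda(y)\ge\text{const}+\gamma\|y\|_1$ for $y\ge0$. The objective of (1.1) is at least $\Lambda$ on the feasible set, so $\Psi(x)\ne\emptyset$.

By Slater's condition the dual problem has an optimal solution, and the solutions of (2.1) are the pairs of primal and dual optimal solutions [21, Section 28]. They form a convex set. For such a solution $z$, monotonicity gives

$$0\le(z-z^0)^\top(w-w^0-\eta)=-z^\top w^0-w^\top z^0-\eta^\top(z-z^0).$$

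Thus $(\gamma+\theta)\|z\|_1\le\eta^\top z\le\eta^\top z^0\le(3\gamma+\theta)R/3$, and $\|z\|_1\le R$. □

**Definition 2.2.** Fix $\xi$. A constraint of (1.1) is *relevant* if it is active at some $y\in\Psi(x)$ with $x\in X$. A variable is *relevant* if it is positive at some such $y$. The set of relevant indices is $W^*$. For $W\subseteq[D]$, let $\Psi_W(x)$ be the solution set of (1.1) after deleting the constraints outside $W$ and fixing the variables outside $W$ at zero.

**Lemma 2.3.** *If (A1) holds, $x\in X$, $\Psi(x)\neq\emptyset$ and $W\supseteq W^*$, then $\Psi_W(x)=\Psi(x)$.*

*Proof.* Any $y\in\Psi(x)$ is feasible for the reduced problem and satisfies the deleted constraints strictly. Let $\hat y$ be feasible for the reduced problem and at least as good as $y$. Suppose that $\hat y$ violates a deleted constraint. Consider the last point of the segment from $y$ to $\hat y$ that is feasible for (1.1). It is optimal by convexity, and a deleted constraint is active there. This contradicts $W\supseteq W^*$. Hence $\hat y$ is feasible for (1.1), so $\hat y\in\Psi(x)$. The two problems therefore have the same optimal value and the same solutions. □

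## 3. Patterns of monotone complementarity problems

In this section $D\ge2$, and $\Phi:S_2\to\mathbb R^D$ is any monotone mapping with $\|\Phi(z)-\Phi(z')\|_\infty\le\|z-z'\|_1$. Let $0<\sigma\le1$. Let $\mathbb P$ be the law of *Laplace noise of scale $\sigma$*, that is, of $D$ independent components with density $(2\sigma)^{-1}e^{-|t|/\sigma}$. Comparing densities gives

$$\mathbb P(E-v)\ge e^{-\|v\|_1/\sigma}\,\mathbb P(E)\tag{3.1}$$

for Borel sets $E$ and vectors $v$. We fix

$$s:=\lceil3\cdot10^4\sigma^{-2}\ln^2(4D)\rceil,\qquad r:=\frac{\sigma^3}{1000\,s^5}.$$

**Definition 3.1.** For $J\subseteq[D]$ and $\rho\ge0$, let $E_J(\rho)$ be the set of all $u\in\mathbb R^D$ for which there is a *witness* $z\in S_1$ such that, with $w=\Phi(z)+u$,

$$z_k=0\ \ (k\notin J),\qquad w_k\le\rho\ \ (k\in J),\qquad w\ge-\rho\mathbf 1 .$$

Thus $u\in E_J(\rho)$ means that $J$ is the complementarity pattern of an approximate solution. These sets are closed, and they overlap. We bound the sum of their probabilities by translating pieces of them into disjoint positions and applying (3.1).

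### 3.1. Large patterns

For linear $\Phi$ the next lemma is the sampling argument of Maurey [20], see also [1, 14]. For nonlinear $\Phi$ sampling introduces a bias, which we control by monotonicity.

**Lemma 3.2.** *For every integer $\nu\ge1$ and every $z\in S_1$ there is $\hat z\in S_1$ with $\nu\hat z\in\mathbb Z^D$ and*

$$\|\Phi(\hat z)-\Phi(z)\|_\infty\le4\sqrt{\ln(4D)/\nu}.$$

*Proof.* Let $Z_1,\dots,Z_\nu$ be independent, each equal to $e_k$ with probability $z_k$ and to $0$ with probability $1-\|z\|_1$. Put $\hat z=\frac1\nu\sum_iZ_i$, so that $\mathbb E\hat z=z$.

Fix $v\in S_1$. The vector $Z_i-z$ has mean zero and $\ell_1$-norm at most $2$, and it is independent of $\hat z-Z_i/\nu$. Hence

$$\mathbb E\,(\hat z-z)^\top\Phi(\hat z+v)=\frac1\nu\sum_i\mathbb E\,(Z_i-z)^\top\big(\Phi(\hat z+v)-\Phi(\hat z-Z_i/\nu+v)\big)\le\frac2\nu.\tag{3.2}$$

Let $t=\nu^{-1/2}$ and $k\in[D]$. Apply monotonicity to the pairs $(\hat z,\,z+te_k)$ and $(\hat z+te_k,\,z)$, and take expectations. By (3.2),

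$$0\le\frac2\nu-t\,\mathbb E\Phi_k(\hat z)+t\,\Phi_k(z+te_k),\qquad 0\le\frac2\nu+t\,\mathbb E\Phi_k(\hat z+te_k)-t\,\Phi_k(z).$$

With the Lipschitz condition this yields

$$|\mathbb E\Phi_k(\hat z)-\Phi_k(z)|\le t+\frac2{\nu t}=\frac3{\sqrt\nu}.$$

Next we use McDiarmid's inequality [16]. If a function of $\nu$ independent arguments changes by at most $c$ when one argument changes, then it deviates from its mean by $\tau$ or more with probability at most $2\exp(-2\tau^2/(\nu c^2))$. For $\Phi_k(\hat z)$ we can take $c=2/\nu$. With $\tau=\sqrt{2\ln(4D)/\nu}$ the probability is at most $1/(2D)$. So some realization satisfies

$$\|\Phi(\hat z)-\Phi(z)\|_\infty\le\frac{3+\sqrt{2\ln(4D)}}{\sqrt\nu}.$$

The claim follows because $\ln(4D)>2$. □

**Lemma 3.3.** *If $\rho\le\sigma/100$, then $\sum_{J\subseteq[D]}4^{|J|}\,\mathbb P(E_J(\rho))\le2^s$.*

*Proof.* Take $\nu=\lceil10^4\sigma^{-2}\ln(4D)\rceil$ in Lemma 3.2. We obtain a set $V$ of at most $(D+1)^\nu\le2^s$ vectors such that every $\Phi(z)$, $z\in S_1$, is within $\sigma/25$ of $V$ in the maximum norm. Therefore $E_J(\rho)\subseteq\bigcup_{v\in V}B_{J,v}$, where

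$$B_{J,v}:=\{u:\ v_k+u_k\ge-\sigma/20\ \ (k\in[D]),\quad v_k+u_k\le\sigma/20\ \ (k\in J)\}.$$

Fix $v$. Consider the translates $B_{J,v}-\frac\sigma{10}t$, where $t_k\in\{1,\dots,6\}$ for $k\in J$ and $t_k=0$ otherwise. An interior point $u$ of such a translate satisfies

$$v_k+u_k>-\frac\sigma{20}\ \ (k\notin J),\qquad\Big|v_k+u_k+\frac{\sigma t_k}{10}\Big|<\frac\sigma{20}\ \ (k\in J).$$

So $u$ determines both $J$ and $t$, and the translates are disjoint up to null sets. By (3.1),

$$1\ge\sum_J\Big(\sum_{j=1}^6e^{-j/10}\Big)^{|J|}\mathbb P(B_{J,v})\ge\sum_J4^{|J|}\,\mathbb P(B_{J,v}).$$

Now sum over $v\in V$. □

### 3.2. Small patterns

The next statement is in the spirit of the isolation lemmas for discrete problems [19, 4]. The translation in its proof includes a rounded multiple of the solution, which is a discrete form of Minty's parametrization of a monotone graph [18].

**Lemma 3.4.** $\ \sum_{|J|\le s}\mathbb P(E_J(r))\le10$.

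*Proof.* Put

$$\alpha=\frac\sigma s,\qquad h=\frac\sigma{5s^2},\qquad\mu=\frac1{4s}.$$

*Step 1: subdivision.* Let $\omega\in[0,1)$, $|J|\le s$ and $a\in\mathbb Z^D$. Let $E^\omega_{J,a}$ be the set of those $u\in E_J(r)$ that have a witness $z$ with

$$a_k\le z_k/h+\omega\le a_k+1-\mu\quad\text{for all }k.\tag{3.3}$$

This is a closed condition on $(u,\omega)$. The components of a witness take at most $s+1\le2s$ different values. For each value, the fractional part of $z_k/h+\omega$ exceeds $1-\mu$ on a set of $\omega$ of measure $\mu$. Hence each $u\in E_J(r)$ lies in $\bigcup_aE^\omega_{J,a}$ for a set of $\omega$ of measure at least $1/2$. By Fubini's theorem,

$$\sum_{|J|\le s}\mathbb P(E_J(r))\le2\int_0^1\sum_{|J|\le s}\sum_a\mathbb P(E^\omega_{J,a})\,d\omega.\tag{3.4}$$

*Step 2: translation.* Fix $\omega$, and consider only pairs $(J,a)$ with $E^\omega_{J,a}\ne\emptyset$. By (3.3), $a$ is nonnegative, vanishes outside $J$, and satisfies $\|ha\|_1\le1+sh\le6/5$. Thus

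$$v_{J,a}:=\frac\sigma2\,ha+\alpha\mathbf 1_J$$

is nonnegative, and $\|v_{J,a}\|_1\le1.6\,\sigma$.

We claim that the sets $E^\omega_{J,a}-v_{J,a}$ are pairwise disjoint. Suppose that $u-v_{J,a}=u'-v_{J',a'}$ with $u\in E^\omega_{J,a}$ and $u'\in E^\omega_{J',a'}$. Take witnesses $z,z'$ as in (3.3), and put $w=\Phi(z)+u$ and $w'=\Phi(z')+u'$. Then

$$w-w'=\Phi(z)-\Phi(z')+\frac{\sigma h}2(a-a')+\alpha(\mathbf 1_J-\mathbf 1_{J'}).\tag{3.5}$$

Multiply (3.5) by $z-z'$. The left-hand side is at most $4r$, since each of $z^\top w$, $z'^\top w'$, $-z^\top w'$ and $-z'^\top w$ is at most $r$. On the right, the first term is nonnegative by monotonicity. The last term is nonnegative because $z$ vanishes outside $J$ and $z'$ vanishes outside $J'$.

For the middle term, $a_k>a'_k$ implies $z_k-z'_k\ge\mu h$ by (3.3), and symmetrically for $a_k<a_k'$. So $a\ne a'$ would give

$$\frac{\sigma^3}{250s^5}=4r\ge\frac{\sigma\mu h^2}2=\frac{\sigma^3}{200s^5},$$

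which is false. Hence $a=a'$. Consequently $\|z-z'\|_\infty\le h$ and $\|z-z'\|_1\le2sh=0.4\,\alpha$.

If there were an index $k\in J\setminus J'$, component $k$ of (3.5) would now give

$$2r\ge w_k-w'_k\ge\alpha-\|z-z'\|_1\ge0.6\,\alpha,$$

which is also false. By symmetry $J=J'$, and the claim is proved.

*Step 3: summation.* By (3.1) and disjointness, the integrand in (3.4) is at most $e^{1.6}<5$. □

**Theorem 3.5.** $\ \sum_{J\subseteq[D]}(1+|J|)\,\mathbb P(E_J(r))\le11s$.

*Proof.* By Lemma 3.4, the sets with $|J|\le s$ contribute at most $10(s+1)$. For $|J|>s$ we have $1+|J|\le2^{|J|}\le2^{-s}4^{|J|}$, so these sets contribute at most $1$ by Lemma 3.3. Finally, $s\ge11$. □

## 4. Irrelevant constraints and variables

We return to (1.1). From now on $0<\delta<1$, and $\xi$ is Laplace noise of scale $\sigma$, where

$$0<\sigma\le\min\Big\{LR,\ \frac{\gamma}{\ln(2D/\delta)}\Big\}.\tag{4.1}$$

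Put

$$\kappa:=\frac{LR}\sigma,\qquad s:=\lceil3\cdot10^4\kappa^2\ln^2(4D)\rceil,\qquad r:=\frac{LR}{1000\,\kappa^3s^5}.$$

**Theorem 4.1.** *Assume (A1), (A2) and (4.1). With probability at least $1-\delta$ we have $\|\xi\|_\infty\le\sigma\ln(2D/\delta)$,*

$$|W^*|\le\frac{22\,s\,N(r)}\delta,$$

*and $\Psi_W(x)=\Psi(x)$ for all $x\in X$ and all $W\supseteq W^*$. In this event, for every $F$ and every such $W$, problem (1.2) and its reduction to $W$ have the same feasible points, the same local optima and the same global optima.*

*Proof.* Call $J\subseteq[D]$ a *pattern* if, for some $x\in X$, system (2.1) has a solution $z\in S_R$ with $z_k=0$ for $k\notin J$ and $w_k=0$ for $k\in J$. Let

$$U:=\sum_{J\text{ pattern}}(1+|J|).$$

We first show, using only (A1) and $\sigma\le LR$, that

$$U\le22\,s\,N(r)/\delta\quad\text{outside an event of probability at most }\delta/2.\tag{4.2}$$

We may assume $N(r)<\infty$. Choose $N(r)$ points $\bar x$ that cover $X$ within distance $r$. Section 3 applies to each of the mappings $z\mapsto\Phi_{\bar x}(Rz)/(LR)$ and to the noise $\xi/(LR)$, which has scale $1/\kappa$. Its tolerance is then $r/(LR)$. Let $E^{\bar x}_J$ be the corresponding sets from Definition 3.1.

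Suppose that $J$ is a pattern by virtue of $x$ and $z$, and that $d(x,\bar x)\le r$. Then $z/R$ is a witness for $\xi/(LR)\in E_J^{\bar x}$. Hence $U$ is at most

$$\sum_{\bar x}\ \sum_{J:\ \xi/(LR)\in E^{\bar x}_J}(1+|J|).$$

By Theorem 3.5 this random variable has mean at most $11sN(r)$. Markov's inequality gives (4.2).

Moreover, $\|\xi\|_\infty>\sigma\ln(2D/\delta)$ has probability at most $\delta/2$. Outside the two exceptional events, Lemma 2.1 applies with $\theta=0$. Every $y\in\Psi(x)$ is then part of a solution $z\in S_R$ of (2.1). The set $\{k:w_k=0\}$ is a pattern, and it contains all constraints active at $y$ and all variables positive at $y$. Thus $|W^*|\le U$. The remaining assertions follow from Lemma 2.3. □

**Corollary 4.2.** *Assume (A1)–(A3).*

(a) *Under (4.1), the conclusions of Theorem 4.1 hold with $|W^*|\le\delta^{-1}(C\kappa\ln D)^{13n+2}$.*

(b) *For every $0<\varepsilon\le\min\{\gamma,LR\}$, the costs and right-hand sides can be changed by at most $\varepsilon$ each so that $\Psi$ is determined on $X$ by at most $(CLR\,\varepsilon^{-1}\ln^2D)^{13n+2}$ constraints and variables.*

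*Proof.* We have $s\le C\kappa^2\ln^2D$ and $N(r)\le\lceil1000\kappa^3s^5\rceil^n$. This gives (a). For (b), take $\delta=1/2$ and $\sigma=\varepsilon/\ln(4D)$. □

**Remark 4.3.** (i) Gaussian noise works as well. For standard deviation $\varsigma$ put $t=\varsigma\sqrt{2\ln(4D/\delta)}$ and $\sigma=\varsigma^2/(2t)$. The cube $[-t,t]^D$ has probability at least $1-\delta/2$. For $u$ in this cube and $0\le v\le2\sigma\mathbf 1$, the ratio of the densities at $u-v$ and at $u$ is

$$\exp\frac{2u^\top v-\|v\|_2^2}{2\varsigma^2}\ge e^{-\|v\|_1/\sigma}.$$

Only such translations occur in Section 3. We may therefore intersect all sets with the cube before translating them. Theorem 4.1 follows, with $\|\xi\|_\infty\le t$, provided that $t\le\gamma$ and $\sigma\le LR$.

(ii) The reduction is exact for the perturbed problem. We do not claim that the leader's optimal value is close to its value for $\xi=0$, since this value can be discontinuous in $\xi$.

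The first example shows that neither the perturbation nor a covering number can be avoided.

**Example 4.4.** Let $G\subseteq X$ be finite with $|G|\ge2$, and let $\rho>0$. Let $h_a:X\to[1,2]$, $a\in G$, satisfy $h_a(a)\ge h_{a'}(a)+\rho$ for $a'\ne a$. Consider the lower level problem

$$\min_y\{y_1+y_2:\ y_1\ge h_a(x),\ y_2\ge h_a(x)\ \ (a\in G),\ y\ge0\}$$

with $F(x,y)=y_1-y_2$. Conditions (A1) and (A2) hold with $L=1$, $\gamma=1/4$ and $R=18$.

Let $\|\xi\|_\infty\le\varepsilon<\rho/4$. Both components of the follower's solution are within $\varepsilon$ of $\max_ah_a(x)$, so $F\ge-2\varepsilon$ on the feasible set. Now delete a single constraint $y_1\ge h_a(x)$. The choice $x=a$ then gives $F\le-\rho+2\varepsilon<-2\varepsilon$. Thus each of these $|G|$ constraints is needed even to preserve the optimal value.

For a linear bilevel problem, take $X=[0,1]^n$, $G=\{0,1/\nu,\dots,1\}^n$ and

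$$h_a(x)=\frac32+\frac{2a^\top x-\|a\|_2^2}{2n},\qquad\rho=\frac1{2n\nu^2}.$$

Then (A3) holds. If $\xi=0$, then $\nu$ is arbitrary, and half of all constraints are needed already for $n=1$. Perturbing only the costs does not change this. If $0<\varepsilon<1/(8n)$, the largest admissible $\nu$ gives $|G|\ge(8n\varepsilon)^{-n/2}$. So the exponent of $\kappa$ in (1.3) cannot be smaller than $n/2$. We do not know its optimal value.

More generally, let $d_0$ be any metric for which $X$ is compact with diameter $1$, and let $\rho<1/2$. Take a maximal $\rho$-separated set $G$ and $h_a(x)=2-d_0(x,a)$. Then $d\le d_0$, and $|G|$ is at least the covering number of $(X,d_0)$ for radius $\rho$.

The factor $s$ in Theorem 4.1 is optimal up to logarithmic factors.

**Example 4.5.** Let $H$ be a Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$, of order $\ell\ge64$. Its entries are $\pm1$, and $H^\top H=\ell I$, $H\mathbf 1=\sqrt\ell\,\mathbf 1$. Consider the problem without parameter

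$$\min_{y,t}\{t+\mathbf 1^\top y:\ -t\mathbf 1\le Hy\le t\mathbf 1,\ \mathbf 1^\top y\ge1,\ y\ge0,\ t\ge0\}.$$

Again we can take $L=1$, $\gamma=1/4$ and $R=18$. Indeed, the problem in (A2) is solved by $y=\frac3{2\ell}\mathbf 1$, $t=\frac12+\frac3{2\sqrt\ell}$, with multipliers $\frac1{2\ell}\mathbf 1$ for $Hy\le t\mathbf 1$ and $\frac12+\frac1{2\sqrt\ell}$ for $\mathbf 1^\top y\ge1$.

Let $\|\xi\|_\infty\le\varepsilon:=\ell^{-1/2}$. The point $y=\frac{1+\varepsilon}\ell\mathbf 1$, $t=3\varepsilon$ is feasible. So every optimal solution satisfies

$$(1-\varepsilon)(t+\|y\|_1)\le(1+\varepsilon)(1+4\varepsilon),\qquad\|y\|_1\ge1-\varepsilon .$$

This gives $t\le9\varepsilon$ and $\|y\|_2\le\|Hy\|_\infty\le10\varepsilon$. Hence at least $\|y\|_1^2/\|y\|_2^2\ge\ell/131$ variables are positive. For $\sigma=\varepsilon/\ln(2D/\delta)$ this number is of order $\kappa^2/\ln^2(2D/\delta)$, while $N(r)=1$.

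Convexity, the noise in the costs and the bound $R$ are needed as well.

**Example 4.6.** Let $m\ge3$, let the follower's feasible set be $\{y\ge0:\ \mathbf 1^\top y\le1,\ y\le\frac12\mathbf 1\}$, and let $\|\xi\|_\infty\le1/20$.

For the nonconvex objective $-\|y\|_2^2$ the optimal value is at least $-0.63$. After deleting any one bound $y_j\le\frac12$, the point $0.95\,e_j$ has a value below $-0.85$. So all $m$ bounds are needed.

For $f=0$ and $\xi^f=0$, the set $\Psi$ is the whole feasible set, and again all $m$ bounds are needed.

Finally, all data of $\min\{-\mathbf 1^\top y:\ 0\le y\le\mathbf 1\}$ are relevant. Here $R$ is of order $m$.

## 5. Generation of constraints and variables

Let $F$ be linear and $X$ a polytope with a known point $x^0$. Consider the lower level problem

$$\min_y\Big\{\tfrac12y^\top Qy+(c+P_1x+\xi^f)^\top y:\ Ay\le b+P_2x+\xi^g,\ y\ge0\Big\},\tag{5.1}$$

where $Q$ is symmetric and positive semidefinite. For $Q=0$ this combines the two parametrizations studied in [8], in inequality form. We have $\Phi_x(z)=Mz+q+Px$ with

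$$M=\begin{pmatrix}Q&A^\top\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\b\end{pmatrix},\qquad P=\begin{pmatrix}P_1\\P_2\end{pmatrix}.$$

Reading a column of $M$ means reading the coefficients of one variable or of one constraint.

The method below generates an index only after finding a solution of the optimality conditions at which that index is tight. To start from the empty set it uses an additional parameter $\theta$, as in Lemke's method [13]. The test in Step 1 is Clarkson's ray shooting [6].

For $\zeta=(x,\theta,z)$ put $w(\zeta)=Mz+q+Px+\xi+\theta\mathbf 1$. For $J\subseteq T\subseteq[D]$ define the polytope

$$Z_J^T:=\{\zeta\in X\times[0,LR]\times S_R:\ z_k=0\ (k\notin J),\ w_k(\zeta)=0\ (k\in J),\ w_k(\zeta)\ge0\ (k\in T)\},$$

and put $Z_J:=Z_J^{[D]}$. The sets $J$ with $Z_J\ne\emptyset$ are the patterns of the family $\Phi_x+\theta\mathbf 1$, indexed by $(x,\theta)\in X\times[0,LR]$. In this section $U$ is the sum of $1+|J|$ over these patterns.

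**Algorithm.** Keep a list of sets $J$, each with a point $\zeta\in Z_J$. No set is listed twice. Start with $J=\emptyset$ and $\zeta=(x^0,LR,0)$. Process each listed pair as follows.

1. Set $T=\{k:w_k(\zeta)=0\}$ and $\zeta^k=\zeta$ for $k\in T$. For $k=1,\dots,D$, repeat the following while $k\notin T$. Minimize $w_k$ over $Z^T_J$. If the minimum is positive, pass to the next $k$. Otherwise move from $\zeta$ towards the minimizer until $w_l=0$ holds for the first time for some $l\notin T$. Call this point $\zeta^l$ and add $l$ to $T$.
2. For $l\in T\setminus J$, list $J\cup\{l\}$ with the point $\zeta^l$. For $l\in J$, minimize $z_l$ over $Z_J^T$. If the minimum is zero, list $J\setminus\{l\}$ with the minimizer.
3. Minimize $F(x,y)$ over the points of $Z^T_J$ with $\theta=0$, if there are any.

Return the best point $(x,y)$ found in Step 3.

**Theorem 5.1.** *Let (5.1) satisfy (A1) and (A2) with known $L$ and $R$, and let $\|\xi\|_\infty\le\gamma$. The algorithm returns a global optimal solution of (1.2). It reads at most $U$ columns of $M$. It solves at most $(2D+1)U$ linear programs, each with at most $n+U$ variables and at most $U$ constraints besides simple bounds and $x\in X$. The remaining work consists of $D$ times a polynomial in $n+U$ arithmetic operations.*

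*Proof.* By (A1) and (A2), $\Phi_x(0)\ge(2\gamma-LR/3)\mathbf 1$. Hence the starting point lies in $Z_\emptyset$.

During Step 1 we have $\zeta\in Z_J\subseteq Z_J^T$ and $w_l(\zeta)>0$ for $l\notin T$. If the minimum of $w_k$ is not positive, the point $\zeta^l$ therefore exists. It lies in $Z_J^T$ by convexity and violates no other inequality, so $\zeta^l\in Z_J$. The set $Z_J^T$ only shrinks as $T$ grows. At the end of Step 1, every $w_k$ with $k\notin T$ is thus positive on $Z^T_J$. It follows that $Z_J^T=Z_J$, and that $T$ consists exactly of the indices $l$ for which $w_l$ vanishes somewhere on $Z_J$.

Call $J$ and $J'$ *neighbors* if they differ in one index and $Z_J\cap Z_{J'}\ne\emptyset$. By the above, Step 2 finds exactly the neighbors of $J$. We show that any two patterns are joined by a chain of neighbors.

By Lemma 2.1, the compact set $Z=\bigcup_JZ_J$ consists of all $(x,\theta,z)$ such that $(x,\theta)\in X\times[0,LR]$ and $z$ solves (2.1) for the perturbation $\xi+\theta\mathbf 1$. Its fibers over $X\times[0,LR]$ are nonempty and convex. A partition of $Z$ into two nonempty compact sets would therefore project to such a partition of $X\times[0,LR]$, which is impossible. So $Z$ is connected, and any two patterns are joined by a chain in which consecutive polytopes $Z_J$, $Z_{J'}$ meet. A common point of these two lies in $Z_{J''}$ whenever $J\cap J'\subseteq J''\subseteq J\cup J'$. The chain can thus be refined to a chain of neighbors.

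Hence all patterns are processed. The feasible set of (1.2) is the projection of $Z\cap\{\theta=0\}$ onto the variables $(x,y)$, so the returned point is globally optimal.

There are at most $U$ patterns. Each $T$ is contained in their union, so $|J|\le|T|\le U-1$. While $J$ is processed, $z$ vanishes outside $J$, and only the columns of $M$ indexed by $J$ are used. In Step 1 at most $D$ linear programs have a positive minimum, and at most $D-|J|$ enlarge $T$. Steps 2 and 3 need $|J|+1$ more. Each program has $n+1+|J|$ variables and $|T|+1$ constraints of the stated kind. Finally, each pattern needs at most $U$ evaluations of $w$ and ratio tests, at a cost of $O(D(n+U))$ each. □

It remains to bound $U$. The second case below allows any number of leader variables.

**Theorem 5.2.** *Let (5.1) satisfy (A1) and (A2), and let $\xi$ be Laplace noise with (4.1). In each of the following cases, with probability at least $1-\delta$, we have $\|\xi\|_\infty\le\gamma$ and the stated bound.*

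(a) *If (A3) holds, then $U\le\delta^{-1}(C\kappa\ln D)^{13n+15}$.*

(b) *If $X\subseteq\{x\ge0:\mathbf 1^\top x\le1\}$ and the entries of $P$ are at most $LR$ in absolute value, then*

$$\ln U\le C\ln D\,\big(\kappa^2\ln^2(D+n)+\ln(1/\delta)\big).$$

*Proof.* As before, $\|\xi\|_\infty>\gamma$ has probability at most $\delta/2$.

(a) The family $\Phi_x+\theta\mathbf 1$ satisfies (A1), and its covering number for radius $r$ is at most $\lceil2LR/r\rceil^{n+1}$. Apply (4.2).

(b) Sample from $x\in X$ as in the proof of Lemma 3.2, with $\nu=\lceil8\cdot10^4\kappa^2\ln(4D)\rceil$ samples. The mean $\hat x$ satisfies $\mathbb EP\hat x=Px$. By McDiarmid's inequality, each component of $P\hat x-Px$ exceeds $\sigma/200$ in absolute value with probability at most $1/(2D)$. So one of the at most $(n+1)^\nu$ possible points $\hat x$ satisfies $\|P\hat x-Px\|_\infty\le\sigma/200$.

Round $\theta$ to the nearest multiple of $\sigma/100$. Every mapping $\Phi_x+\theta\mathbf 1$ is then within $\sigma/100$ of one of at most $N'=(100\kappa+2)(n+1)^\nu$ fixed mappings of the form $z\mapsto Mz+\text{const}$. Scale these as in the proof of Theorem 4.1 and apply Lemma 3.3. A pattern with at least $t$ elements exists with probability at most $N'2^s4^{-t}$. This is at most $\delta/2$ for

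$$t=\Big\lceil\tfrac12\big(s+\log_2(2N'/\delta)\big)\Big\rceil\le C\big(\kappa^2\ln^2(D+n)+\ln(1/\delta)\big).$$

If there is no such pattern, then $U\le t(D+1)^t$. □

In case (a), with $n$, $\kappa$ and $\delta$ fixed, a global optimum of the perturbed problem is thus found and certified from polylogarithmically many rows and columns of $A$ and $Q$. The work consists of $D(\ln D)^{O(1)}$ arithmetic operations and linear programs, each program being of polylogarithmic size apart from the description of $X$. In case (b), with $\kappa$ and $\delta$ fixed, the number of linear programs is quasi-polynomial in $D+n$. For general nonlinear lower level problems, Theorem 4.1 gives the existence of the reduced problem, and we leave open how to compute it efficiently.
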